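# The Exact Power of Linear Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear estimator outputs a fixed linear combination of the numbers of elements seen once, twice, and so on. Valiant and Valiant proved that such estimators are near-optimal for every $\delta$-relative earthmover continuous linear property, provided the accuracy sought from $k$ samples is $\delta/k^{o(1)}$. Later general results reach finer accuracies but lose constant factors.

We show that linear estimators achieve the optimal leading constant. If any estimator has error $e$, with probability at most $\beta$ of missing on each side, then a linear estimator using $(1+o(1))k$ samples has error $(1+o(1))e$ with the same $\beta$. This holds on growing domains, for every $\beta$ from a constant below $1/2$ down to $\exp(-o(k))$. The property must be mildly regular at constant probabilities, and may be arbitrary at vanishing probabilities.

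For continuous properties, the result covers all errors $e\gg\delta\sqrt{\log(1/\beta)/k}$. This range is the best possible: at its boundary, linear estimators can lose any factor below $4/3$. Once $e\ge\delta(\log k)^{\omega(1)}/\sqrt k$, a linear estimator with superpolynomially small failure probability matches the error of every estimator that succeeds with probability $0.51$.

## 1 Introduction

An estimator may process its samples in any way at all. A linear estimator does very little: it assigns each domain element a score that depends on how often the element appeared, and adds the scores. For properties of the form $\sum_i f(p_i)$, such as entropy, it is natural to ask what this simplicity costs.

Valiant and Valiant [14] gave the first general answer. Suppose that a $\delta$-relative earthmover continuous property can be estimated from $k$ samples to within $e=\delta/k^{o(1)}$. Their theorem yields a linear estimator with error $(2+o(1))e$ that uses $(1+o(1))k$ samples. It leaves a factor of two, excludes polynomially small errors, and requires continuity at all probabilities. Subsequent work relaxed the last two restrictions, again at the price of constant factors [6, 11]. One question remains:

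*At a given confidence level, can a nonlinear estimator improve on the best linear one by even one percent?*

We show that it cannot, if the linear estimator is granted a vanishing fraction of extra samples, unless the property is rough at probabilities of constant size. We also show that this exception is real.

### 1.1 Techniques

As in [14], we write a program that searches for lower bounds, and obtain an estimator from its dual. Our program looks for two explanations of the same counts, and charges each a relative entropy cost. Its dual controls the exponential moments of a linear estimator, in the manner of [2, 9].

The main work is to turn a solution into a lower bound with no loss in the constant. We sample two random distributions from the solution. Their property values may fluctuate by far more than the target accuracy, so we couple them to make the *difference* concentrate. At constant confidence this takes two further steps. First, we hide the few elements with unusual likelihood ratios among extra elements, which makes the experiment asymptotically Gaussian. This step adapts the fattening and resampling ideas of [14]. Second, we prove that the two explanations give nearly the same posterior law to an element's probability, given its count.

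### 1.2 Further Directions

Our hypothesis is that for each threshold, one test separates the distributions below it from those well above it. Any accurate estimator supplies such tests, so this is weaker than the hypotheses of [14, Corollary 14] and [6]. The proof in [14] needs only a label-invariant test for each *pair* of distributions, and it comes with a polynomial-time construction. We claim neither feature: our lower bound uses random distributions, and we do not analyze running time. Recovering both in the present range would be worthwhile, as would an extension to properties of two distributions.

## 2 Related Work

The link between two-point lower bounds and optimal estimation of linear functionals goes back to Donoho and Liu [4] and Donoho [3]. Juditsky and Nemirovski [9] optimized Chernoff bounds to obtain affine estimators within a constant factor of optimal in convex models.

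### 2.1 Property Estimation

Optimal rates for entropy and related properties were found in [8, 15]. Hao and Orlitsky [6], building on the linear programs of Valiant and Valiant, treat every $1$-continuous linear property at errors $e\ge k^{-c}$, for a constant $c<0.1$. They obtain error $(2+o(1))e$ from $4k$ samples, with failure probability $\exp(-4\sqrt k)$, using profile maximum likelihood.

The closest general result is that of Polyanskiy and Wu [11], who dualize Le Cam's method for separable functionals. Their bounds match up to constant factors when they dominate a term measuring the fluctuation of the property under a product prior.

### 2.2 Sharp Constants in Testing

Sharp constants are known for particular testing problems. Gupta and Price [5] treat uniformity testing. Dang, McKelvie, Valiant and Wang [2] obtain the optimal error exponent for identity testing, in the limit where a fixed hypothesis is repeatedly subdivided. Their principle, that an optimized Chernoff bound supplies its own matching lower bound, underlies our argument for small $\beta$.

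## 3 Definitions and Examples

All parameters, including the property, may depend on $k$, and limits are taken as $k\to\infty$. The notation $\lesssim$, $O$, $\Omega$ hides constants that depend only on the fixed numbers $c$ and $\eta$ introduced below.

**Definition 1.** A *linear property* of distributions $P=(p_1,\dots,p_n)$ has the form $\pi(P)=\sum_i f(p_i)$, for an arbitrary function $f:[0,1]\to\mathbb R$. A *linear estimator* has the form $\sum_{j\ge1}\alpha_j\mathcal F_j$, where $\mathcal F_j$ is the number of elements seen exactly $j$ times.

Let $N_i$ be the counts in $m$ samples. Since $\sum_j j\mathcal F_j=m$, every statistic $\sum_i g(N_i)+\text{const}$ is a linear estimator.

**Definition 2.** An estimator $G$ is *$(e,\beta)$-accurate* if, for every $P$, each of the events $G-\pi(P)>e$ and $G-\pi(P)<-e$ has probability at most $\beta$. The property is *$(k,\epsilon,\beta)$-testable* if, for every real $a$, some $k$-sample test distinguishes $\pi(P)\le a$ from $\pi(P)\ge a+\epsilon$, erring with probability at most $\beta$ on each such $P$.

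An $(e,\beta)$-accurate estimator gives testability for every $\epsilon>2e$.

**Definition 3.** The property is *$\delta$-relative earthmover continuous*, or *$\delta$-continuous*, if $f(0)=0$ and $|f(p)/p-f(q)/q|\le\delta|\log(p/q)|$ for all $p,q\in(0,1]$. For any $f$, define
$$\operatorname{osc}_f(\tau,h)=\inf_{\lambda\in\mathbb R}\ \sup\{|f(p)-f(q)-\lambda(p-q)|:\ p,q\in[\tau,1],\ |p-q|\le h\}.$$

**Example 4.** For a $\delta$-continuous property, $f(p)-f(1)p$ is locally Lipschitz with derivative at most $\delta(1+\log(1/p))$ in magnitude. Hence $\operatorname{osc}_f(\tau,h)\le\delta h(1+\log(1/\tau))$. If $f$ is affine on $[\tau,1]$, then $\operatorname{osc}_f(\tau,h)=0$, whatever $f$ does below $\tau$.

### 3.1 Poisson Samples

Write $\mathrm{poi}(\theta,i)$ and $\mathrm{bin}(x,\alpha;i)$ for the Poisson and binomial probabilities. With $\mathrm{Poi}(\kappa)$ samples, the counts are independent $\mathrm{Poi}(\kappa p_i)$ variables. *Thinning* by $\alpha$ replaces a count $x$ by $\mathrm{Bin}(x,\alpha)$, and turns $\mathrm{Poi}(\theta)$ into $\mathrm{Poi}(\alpha\theta)$. We use the weight and metric
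$$w(p)=\frac1n+p,\qquad D(p,q)=\sqrt k\left(\frac{|\sqrt p-\sqrt q|}{\sqrt n}+|p-q|\right).$$
Every distribution has $\sum_i w(p_i)=2$.

**Fact 5.** *Let $k\le\kappa\le2k$, $\theta=\kappa p$, $\phi=(\sqrt x-\sqrt\theta)^2$ and $D=D(p,x/\kappa)$.*

*(a) $D^2\lesssim\phi\,(w(p)+x/\kappa)$, and $x/\kappa\le2p+2\phi/\kappa$.*

*(b) For $x\sim\mathrm{Poi}(\theta)$, $\ \mathbb E[(w(x/\kappa)+D^2)e^{\phi/2}]\lesssim w(p)$.*

*(c) $\mathrm{bin}(x,\alpha;i)\lesssim(1-\alpha)^{-1/2}\mathrm{poi}(\alpha x,i)$.*

*(d) With exactly $m$ samples, $\Pr[\max_i|N_i/m-p_i|>u]\le2e^{-mu^2/2}$.*

*Proof.* Part (a) follows from $(x-\theta)^2=\phi(\sqrt x+\sqrt\theta)^2$ and $\sqrt x\le\sqrt\theta+\sqrt\phi$.

The Chernoff bound gives $\Pr[\phi\ge s]\le2e^{-s}$. Together with direct summation when $\theta\le1$, this gives $\mathbb E[(\phi+\phi^2)e^{\phi/2}]\lesssim\min(\theta,1)$. Now (a) implies (b).

For (c), apply Stirling's formula to the identity $\mathrm{bin}(x,\alpha;i)=\mathrm{poi}(\alpha x,i)\,\mathrm{poi}((1-\alpha)x,x-i)/\mathrm{poi}(x,x)$. Part (d) follows from the Dvoretzky–Kiefer–Wolfowitz inequality [10]. ∎

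We also need the two-point bound. Suppose $\beta\le\frac12-c$, and that $h=\sqrt{\log(1/\beta)/k}$ tends to zero. Let $H(P,P')^2=\sum_i(\sqrt{p_i}-\sqrt{p_i'})^2$. A $k$-sample test between $P$ and $P'$ with both errors at most $\beta$ forces $(1-H^2/2)^{2k}\le4\beta(1-\beta)$. So there is a constant $c'>0$ such that every $(k,\epsilon,\beta)$-testable property satisfies
$$H(P,P')\le c'h\quad\Longrightarrow\quad|\pi(P)-\pi(P')|<\epsilon.\tag{1}$$

## 4 Summary of Results

Throughout, $c>0$ is fixed and $h=\sqrt{\log(1/\beta)/k}$.

**Theorem 1.** *Let $n\to\infty$, $\beta\le\frac12-c$ and $\log(1/\beta)=o(k)$. Let $\pi$ be a $(k,\epsilon,\beta)$-testable linear property with*
$$\operatorname{osc}_f(\tau,h)=o(\epsilon)\quad\text{for every fixed }\tau>0.\tag{2}$$
*Then some linear estimator using $(1+o(1))k$ samples is $((\frac12+o(1))\epsilon,\beta)$-accurate. If $\beta\to0$, it can be made $((\frac12+o(1))\epsilon,\beta/2)$-accurate.*

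**Corollary 6.** *Let $n$ and $\beta$ be as above, and suppose that some $k$-sample estimator is $(e,\beta)$-accurate, with $e>0$. In each of the following cases, some linear estimator using $(1+o(1))k$ samples is $((1+o(1))e,\beta)$-accurate:*

1. *$f$ is arbitrary on $[0,\tau]$ and affine on $[\tau,1]$, for some $\tau\to0$.*
2. *$\pi$ is $\delta$-continuous and $e/(\delta h)\to\infty$.*
3. *$f$ is a fixed function, Lipschitz on every $[\tau,1]$, with $|f(p)-f(0)|/p\to\infty$ as $p\to0$. This includes entropy and $\sum_ip_i^a$ for $0<a<1$.*

*Proof.* Take $\epsilon=(2+1/k)e$. Condition (2) holds in the first two cases by Example 4. In the third, consider the path $(1-q,\frac q{n-1},\dots,\frac q{n-1})$ for $0\le q\le\frac12$. The difference of $\pi$ between its endpoints tends to infinity, and it can be traversed in $O(1/h)$ steps to which (1) applies. Thus $\epsilon/h\to\infty$, while $\operatorname{osc}_f(\tau,h)/h$ is bounded for fixed $\tau$. ∎

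The next theorem gives the high-confidence conclusion of [14], with half the error, almost down to accuracy $\delta/\sqrt k$.

**Theorem 2.** *Let $\pi$ be $\delta$-continuous and $(k,\epsilon,\frac12-c)$-testable, where $n$ is arbitrary and $\epsilon\ge\delta(\log k)^{\omega(1)}/\sqrt k$. Then some linear estimator using $(1+o(1))k$ samples has error at most $(\frac12+o(1))\epsilon$, with failure probability $k^{-\omega(1)}$.*

Finally, the $o(\epsilon)$ in (2) cannot be relaxed to $O(\epsilon)$, even for continuous properties.

**Theorem 3.** *For every $\varrho<4/3$ there are $C,\beta_0>0$ such that the following holds for each fixed $\beta<\beta_0$ and all large $k$. Some $\delta$-continuous property with $n=k^3$ has an $(e,\beta)$-accurate $k$-sample estimator, where $e\ge\delta h/C$, but has no $(\varrho e,\beta)$-accurate linear estimator using $(1+o(1))k$ samples.*

## 5 Lower Bounds and Estimators

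Fix $\eta\in(0,\frac1{10}]$. Define $t$ by $\beta=\Phi(-\sqrt{2t})$, where $\Phi$ is the normal distribution function. Then $t\asymp\log(1/\beta)$ and $\beta\le e^{-t}$, and $\beta=e^{-(1+o(1))t}$ when $t\to\infty$. By passing to subsequences, we assume that $t$ converges in $(0,\infty]$.

Until Section 5.3, we treat properties that ignore heavy elements.

**Definition 7.** In the *light setting*, $\pi$ is $(k,1,\beta)$-testable and $f=0$ on $[\tau,\infty)$, where $\tau\to0$, $\tau\ge1/n$ and $\tau\gtrsim(t/k)^{1/10}$. We set
$$K=(1+\eta)^2k,\qquad T=(1+\eta)t,\qquad X=\lfloor8\tau K\rfloor.$$

Testability already supplies the regularity that we need.

**Lemma 8.** *In the light setting, $|f(p)-f(q)|\lesssim w(p)+w(q)+D(p,q)/\sqrt t$ for all $p,q\ge0$.*

*Proof.* We may assume $p<q\le\tau$. Let $\ell=\lfloor\min(n-1,1/(2q))\rfloor\asymp1/w(q)$. For $u\le q$, let $P_u$ have $\ell$ elements of mass $u$ and one element holding the rest. Then $H(P_u,P_v)^2\le2\ell(\sqrt u-\sqrt v)^2$. Applying (1) in steps from $p$ to $q$ gives
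$$\ell\,|f(p)-f(q)|\lesssim1+\sqrt{k\ell/t}\,(\sqrt q-\sqrt p).$$
Divide by $\ell$ and use $\sqrt{kw(q)}\,(\sqrt q-\sqrt p)\le D(p,q)$. ∎

### 5.1 Lower Bounds on Property Estimation

We describe an explanation of the data by recording how many elements of probability $p$ were seen $x$ times.

**Definition 9.** A *table* at rate $\kappa$ is a finite nonnegative measure $M$, with countable support, on pairs $(p,x)$ with $\mathrm{poi}(\kappa p,x)>0$. Let $\mu$ be its $p$-marginal, and set $Q(p,x)=\mu(p)\,\mathrm{poi}(\kappa p,x)$ and $\rho=M/Q$. Define
$$I(M)=\int\log\rho\,dM=\int\psi(\rho)\,dQ,\qquad\text{where }\psi(\rho)=\rho\log\rho-\rho+1.$$
A *pairing* consists of a real number $y$ and two tables $M_0,M_1$ with the same $x$-marginal, such that $r_j=1-\int p\,dM_j$ is positive for $j=0,1$. Its *value* is $\int f\,dM_1-\int f\,dM_0$. Its *size* is the total measure of either table. Its two *costs* are
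$$I(M_j)+\frac{\kappa(y-r_j)^2}{2r_j}.$$

The mass $r_j$ will be placed on one heavy element, seen about $\kappa y$ times. The functional $I$ is convex and positively homogeneous, hence subadditive.

**Definition 10.** The *Lower Bound Program* maximizes the value over pairings at rate $K$ that are finitely supported in $[0,4\tau]\times\{0,\dots,X\}$, have size at most $n$, and have both costs at most $T$.

**Proposition 11.** *In the light setting, for large $k$, every feasible pairing has value at most $(1+\eta)^3$.*

The proof is in Appendix A.

### 5.2 Constructing Linear Estimators

Put $\sigma_0=1$ and $\sigma_1=-1$. Dualizing the program gives the following, proved in Appendix B.

**Proposition 12.** *In the light setting, for large $k$, there are a finitely supported function $g$ on the nonnegative integers, a real $\lambda$ with $|\lambda|\lesssim\sqrt{k/t}$, and numbers $a_j,b_j\ge0$ and $s_j\asymp1/t$, with the following properties. For $j=0,1$ and $N\sim\mathrm{Poi}(Kp)$,*
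$$s_j\log\mathbb E\exp\frac{\sigma_j\,(g(N)-f(p)+\lambda(N/K-p))}{s_j}\le a_j+b_jp\qquad(0\le p\le4\tau),\tag{3}$$
$$s_j\log\mathbb E\exp\frac{\sigma_j\,\lambda(N/K-p)}{s_j}\le b_jp\qquad(p\ge0).\tag{4}$$
*Moreover, with $\Gamma_j=na_j+b_j$ and $e_j=\Gamma_j+Ts_j$, we have $e_0+e_1\le1+6\eta$.*

**Construction 13.** Let $m=\lceil(1+\eta)K\rceil$, $\alpha=K/m$ and $\tilde g(x)=\mathbb E\,g(\mathrm{Bin}(x,\alpha))$. Let $\chi$ equal $1$ on $[0,2\tau]$, equal $0$ on $[3\tau,\infty)$, and be linear in between. Given $m$ samples, output
$$\sum_i\chi(N_i/m)\,\tilde g(N_i)-\frac{e_0-e_1}2.$$

**Proposition 14.** *For large $k$, this estimator is $(\frac12+5\eta,\beta')$-accurate, where $\limsup\beta'/\beta<1$. If $t\to\infty$, then $\beta'=o(\beta)$.*

The proof is in Appendix C.

### 5.3 Heavy Elements

*Proof of Theorem 1.* Scale so that $\epsilon=1$. By (2), we can let $\tau\to0$ slowly enough that $\tau\ge\max(1/n,(t/k)^{1/10})$ and $\operatorname{osc}_f(\tau/2,h)=o(\tau^3)$.

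Subtracting an affine function from $f$ only shifts $\pi$. So we may assume that $f(1)=0$ and that, for some $\Delta=o(\tau^3)$,
$$|f(p)-f(q)|\le\Delta\,(1+|p-q|/h)\qquad\text{on }[\tau/2,1].$$

Let $\xi$ equal $0$ below $\tau/2$, equal $1$ above $\tau$, and be linear in between. Put $f_1=\xi f$ and $f_0=f-f_1$, and let $\pi_1,\pi_0$ be the corresponding properties. Since $|f|\le2\Delta/h$ on $[\tau/2,1]$, we have $|f_1(p)-f_1(q)|\lesssim(\Delta/\tau)(1+|p-q|/h)$ everywhere.

Consider the plug-in estimator $\hat\pi_1$, which evaluates $\pi_1$ on the empirical distribution of at least $\eta k$ samples. By Fact 5(d), all frequencies are within $h/\tau$ of the truth, except with probability $2\beta^{\eta/(2\tau^2)}=o(\beta)$. At most $4/\tau$ elements contribute to the error, which is then at most some $e'\lesssim\Delta/\tau^3=o(1)$.

To test $\pi_0$ at threshold $a$, compute $\hat\pi_1$ on $\lceil\eta k\rceil$ fresh samples and run the test for $\pi$ at threshold $a+\hat\pi_1+e'$. This shows that $\pi_0$ is $(k+\lceil\eta k\rceil,\,1+2e',\,(1+o(1))\beta)$-testable. After rescaling, it is in the light setting.

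Apply Proposition 14 to $\pi_0$ and add the plug-in estimator for $\pi_1$. The sum is linear, uses $(1+O(\eta))k$ samples, and is $(\frac12+O(\eta),\beta)$-accurate for large $k$. When $\beta\to0$, its failure probability is $o(\beta)$. Letting $\eta\to0$ slowly proves the theorem. ∎

Theorems 2 and 3 are proved in Appendices D and E.

## A Proof of Proposition 11

Suppose that, along a subsequence, some feasible pairing has value above $(1+\eta)^3$. Take a convex combination with the pairing $M_0=M_1=0$, $y=1$, so that the value becomes exactly $1+\eta$. The costs are now at most $t/(1+\eta)$, the size is at most $(1-\eta)n$, and $r_j\ge\eta$.

We will derive a pairing at a rate $\kappa\in[(1+\eta)k,K]$, and a measure $M$ on triples $(p_0,p_1,x)$ whose $(p_j,x)$-marginal is $M_j$, such that:

- **(i)** the value is $1+\eta+o(1)$, the costs are at most $t/(1+\eta)+o(1)$, the size is at most $(1-\eta+o(1))n$, and $r_j\ge\eta-o(1)$;
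- **(ii)** $\int w(p)^2\,dM_j\to0$;
- **(iii)** $\int D(p_0,p_1)^2\,dM=o(t)$;
- **(iv)** if $t$ is bounded, then $\sup|\rho_j-1|\to0$.

Section A.4 shows that this contradicts testability.

### A.1 A Moment Bound

Write $D=D(p,x/K)$ and $\phi=(\sqrt x-\sqrt{Kp})^2$. On the support of $M_j$, Fact 5(a) gives $D^2\lesssim\tau\phi$. Apply Young's inequality $\rho u\le\psi(\rho)+e^u-1$ with $u=\phi/4$, and use $e^u-1\le ue^u$. This gives
$$D^2\rho_j\lesssim\tau\,\psi(\rho_j)+D^2e^{\phi/4}.$$
Since $\int w\,d\mu_j\le2$, Fact 5(b) implies that for every $R\ge0$,
$$\int D^2\,\mathbf 1\{\phi\ge R\}\,d(M_j+Q_j)\lesssim\tau t+e^{-R/4}.\tag{5}$$

If $t\to\infty$, keep the pairing and make $p_0,p_1$ independent given $x$. Property (ii) holds because $w\le5\tau$ on the support. Property (iii) follows from (5) with $R=0$ and the triangle inequality. In the next two sections, $t$ is bounded.

### A.2 Hiding Exceptional Elements

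Let $\gamma=\tau^{1/10}$ and $v_j=(\rho_j-1)\mathbf 1\{|\rho_j-1|\le\gamma\}$. Let $\bar v_j(p)$ be the mean of $v_j(p,\cdot)$ under $\mathrm{Poi}(Kp)$. Define
$$M_j'=(1+v_j-\bar v_j)Q_j,\qquad E_j=M_j-M_j'.$$
For $|v|\le2\gamma$ we have $\psi(1+v)=(1+O(\gamma))v^2/2$. Centering does not increase second moments, so $I(M_j')\le(1+o(1))I(M_j)$.

The signed measure $E_j$ has zero $p$-marginal, and $|E_j|\le M_j+2Q_j$. Its total variation is at most
$$2\int|\rho_j-1|\,\mathbf 1\{|\rho_j-1|>\gamma\}\,dQ_j\lesssim I(M_j)/\gamma\lesssim1/\gamma.$$
Take $R=\tau^{-1/2}$ in (5). Where $\phi<R$, Fact 5(a) gives $D^2\lesssim\sqrt\tau$. Hence $\int D^2\,d|E_j|\lesssim\sqrt\tau/\gamma$. Also $w(x/K)\le w(p)+D/\sqrt k\lesssim\tau(1+D)$. By Cauchy–Schwarz,
$$\int D\,d|E_j|\lesssim\tau^{1/4}/\gamma\to0,\qquad\int w(x/K)^i\,d|E_j|\lesssim\tau^i/\gamma\quad(i=1,2).\tag{6}$$

Let $\nu_j$ be the $x$-marginal of $E_j$, and let $\nu=|\nu_0|+|\nu_1|$. In this section put $\alpha=1/(1+\eta)$ and $\kappa=\alpha K$. Define
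$$U_j(x/K,\,i)=\gamma^{-2}\nu(x)\,\mathrm{poi}(\alpha x,i)+\nu_j(x)\,\mathrm{bin}(x,\alpha;i).$$
By Fact 5(c), $U_j$ is a table at rate $\kappa$ whose ratio $\rho$ is uniformly $1+O(\gamma^2)$. Its total measure is $O(\gamma^{-3})$, so $I(U_j)=O(\gamma)$.

The new table $j$ is $U_j$ plus the result of thinning the counts of $M_j'$ by $\alpha$. Its count marginal is the thinned count marginal of $M_j$, plus a term that does not depend on $j$. So the two count marginals agree.

Thinning replaces $\rho$ by a conditional average and does not increase $I$. Adding tables averages their ratios. Hence (iv) holds, and $I$ has increased by at most $o(1)$. By (6), the integrals of $w$ and $w^2$ against $U_j$ tend to zero. This gives (ii) and the size bound.

Because $E_j$ has zero $p$-marginal, Lemma 8 and (6) give
$$\sum_x\nu_j(x)f(x/K)=\int(f(x/K)-f(p))\,dE_j=o(1),$$
$$\sum_x\nu_j(x)\,x/K=\int(x/K-p)\,dE_j=o(k^{-1/2}).$$
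So the value changes by $o(1)$. Each $r_j$ decreases by $\zeta+o(k^{-1/2})$, where $\zeta=\gamma^{-2}\sum_x\nu(x)x/K=o(1)$. Replace $y$ by $y-\zeta$. Since $|y-r_j|\lesssim k^{-1/2}$, the second term of each cost increases by at most $o(1)$. This proves (i).

### A.3 Coupling the Two Tables

We now use $M_j,\mu_j,\rho_j$ for the new tables. Write $\theta=\kappa p$ and $\phi=(\sqrt x-\sqrt\theta)^2$. Given $x$, couple $\theta_0$ and $\theta_1$ through their quantile functions. We prove (iii).

By (iv), the two mixtures $\int\mathrm{poi}(\theta,x)\,d\mu_j$ have ratio $1+o(1)$, uniformly in $x$. Thinning preserves this, so uniformly in $x$ and $u\in[0,1)$,
$$\int\mathrm{poi}((1-u)\theta,x)\,d\mu_0=(1+o(1))\int\mathrm{poi}((1-u)\theta,x)\,d\mu_1.\tag{7}$$
Since $\mathrm{poi}((1-u)\theta,x)=(1-u)^xe^{u\theta}\mathrm{poi}(\theta,x)$, a second use of (iv) gives, with the same uniformity,
$$\mathbb E[e^{u\theta_0}\mid x]=(1+o(1))\,\mathbb E[e^{u\theta_1}\mid x].\tag{8}$$

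Define
$$A(x)=\mathbb E[e^{\phi_0/2}+e^{\phi_1/2}\mid x],\qquad W=(\sqrt{\theta_0}-\sqrt{\theta_1})^2(1+\phi_0+\phi_1).$$
Then $W\lesssim e^{\phi_0/4}+e^{\phi_1/4}$. By Fact 5(b), $\int w(x/\kappa)A(x)\,dM\lesssim1$.

Fix $R$, and consider any sequence $x=x(k)$ with $A(x)\le R$. The variables $Z_j=(\theta_j-x)/\sqrt{x+1}$ satisfy $|Z_j|\le1+2\phi_j$, so $\mathbb E[e^{|Z_j|/4}\mid x]$ is bounded. Along a subsequence, both conditional laws converge. By (8), the limits have the same moment generating function on $[0,\frac14)$, so they coincide.

Under the quantile coupling, therefore, $Z_0-Z_1\to0$ in probability. It follows that $\sqrt{\theta_0}-\sqrt{\theta_1}\to0$ in probability, whether $x$ stays bounded or tends to infinity. As $W$ has bounded second moment, $\mathbb E[W\mid x]\to0$. This convergence is thus uniform over $\{x:A(x)\le R\}$.

When $A(x)>R$, we have $\mathbb E[W\mid x]\lesssim\sqrt{A(x)}\le A(x)/\sqrt R$. Letting $R\to\infty$ gives
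$$\int w(x/\kappa)\,W\,dM\to0.$$

Now $D(p_0,p_1)^2\le2W/n+2(\theta_0-\theta_1)^2/\kappa$, and $(\theta_0-\theta_1)^2\lesssim xW$ when $x\ge1$. It remains to bound the second term at $x=0$.

Let $S_j(u)=M_j(\theta>u,\ x=0)/\kappa$. Since $(\theta_0-\theta_1)^2\le|\theta_0^2-\theta_1^2|$, the quantile coupling gives
$$\frac1\kappa\int_{x=0}(\theta_0-\theta_1)^2\,dM\le\int_0^\infty2u\,|S_0(u)-S_1(u)|\,du.$$
View $\bar\mu_j=p\,\mu_j$ as a measure in the variable $\theta$. It has mass at most one, and
$$S_j(u)=(1+o(1))\int_{\theta>u}\theta^{-1}e^{-\theta}\,d\bar\mu_j\lesssim e^{-u}/u.$$
Pass to vague limits of $\bar\mu_0$ and $\bar\mu_1$ on $[0,\infty)$. By (7) at $x=1$, the limits have the same Laplace transform on $(0,1]$, so they coincide. Hence $S_0(u)-S_1(u)\to0$ for almost every $u$. Dominated convergence completes the proof of (iii).

### A.4 Fooling the Tests

**The experiment.** Draw a Poisson process of triples with intensity $M$, and list its points in random order. Let $P_j$ give the $i$th element the probability $p_j$ of the $i$th point, and give element $n$ the remaining mass $R_j=1-\sum p_j$. Give the $i$th element the count $x$ of the $i$th point. Give element $n$ a count $Y\sim\mathrm{Poi}(\kappa\hat y)$, where $\hat y=\max(0,y+R_0-r_0)$. The same data are used for both distributions.

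A sum $\sum v$ over the process has mean $\int v\,dM$ and variance $\int v^2\,dM$. So (i)–(iii) and Lemma 8 give the following, in probability:
$$R_j=r_j+o(1),\qquad\hat y-R_j=y-r_j+o(\sqrt{t/k}),\qquad\pi(P_1)-\pi(P_0)=1+\eta+o(1).$$
With probability $1-o(1)$ there are fewer than $n$ points and $R_0,R_1>\tau$. Then both $P_j$ are distributions, and $f(R_j)=0$.

Round $\pi(P_0)$ and $\pi(P_1)-1-\eta$ up to a grid of spacing $\eta$, obtaining thresholds $z_0$ and $z_1$. Then $\pi(P_0)\le z_0$ and $\pi(P_1)\ge z_1+1$. Averaging over shifts of the grid, we can fix a shift for which $z_0=z_1$ with probability $1-o(1)$.

Put the samples in random order and run the test for threshold $z_j$ on the first $k$ of them, with the same coins for both $j$. Let $A_j$ be the event that $P_j$ is a distribution with $R_j>\tau$, and that this test errs for $P_j$ or has too few samples. When $z_0=z_1$, the test must err for one of the two distributions. So $\Pr[A_0\cup A_1]\to1$.

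**Change of measure.** Compare this experiment with one in which, given $P_j$, the counts really are independent Poisson variables at rate $\kappa$. In the second experiment, draw each $p_{1-j}$ from its conditional law under $M$ given $(p_j,x)$, arbitrarily where this is undefined. The log-likelihood ratio is
$$\Lambda_j=\sum\log\rho_j(p_j,x)+\big[Y\log(\hat y/R_j)-\kappa(\hat y-R_j)\big].$$
The threshold $z_j$ depends only on $P_j$, and $\kappa\ge(1+\eta)k$. So testability gives
$$\mathbb E[\mathbf 1_{A_j}e^{-\Lambda_j}]\le\beta+e^{-\Omega(k)}=(1+o(1))\beta.\tag{9}$$

Let $c_j=\kappa(y-r_j)^2/(2r_j)$. Since $|y-r_j|\lesssim\sqrt{t/k}\to0$, a Taylor expansion shows that, given the process, the bracketed term has mean $c_j+o(t)$ and variance $2c_j+o(t)$, in probability. It is affine in $Y$, whose mean tends to infinity.

**Bounded $t$.** By (iv), the sum in $\Lambda_j$ has uniformly vanishing terms, mean $I(M_j)$, and variance $(2+o(1))I(M_j)$. Along a subsequence, $\Lambda_j$ therefore converges in law to $\mathcal N(t_j,2t_j)$, where $t_j\le\lim t/(1+\eta)$.

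For some $j$, along a further subsequence, $\Pr[A_j]\ge\frac12-o(1)$. Take expectations in
$$\mathbf 1_{A_j}e^{-\Lambda_j}\ge e^{-t_j}\mathbf 1_{A_j}-(e^{-t_j}-e^{-\Lambda_j})_+.$$
This shows that the left side of (9) is at least $\Phi(-\sqrt{2t_j})-o(1)$. But $\Phi(-\sqrt{2t_j})>\lim\beta$, a contradiction.

**Unbounded $t$.** For a small constant $\vartheta$, call a point *large* if $\log\rho_j>\vartheta t$ for some $j$. Since $\psi(\rho)\ge\rho(\log\rho-1)$, the large points have total intensity at most $3/\vartheta$. With probability at least $e^{-3/\vartheta}$ there are none, independently of the other points.

We have $\rho\log^2\rho\lesssim\max(1,\log\rho)\,\psi(\rho)$. So the sum of $\log\rho_j$ over the other points has variance $O(\vartheta t^2)$. Its mean is at most $I(M_j)+O(\sqrt{t/\vartheta})$, by Cauchy–Schwarz applied to the negative part of $\log\rho_j$ on the large points. For small $\vartheta$, Chebyshev's inequality shows that both sums are at most $I(M_j)+\eta t/4$ with probability at least $\frac12$.

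Thus $\max_j\Lambda_j\le(1-\eta/2)t$ with probability bounded away from zero. For some $j$, the left side of (9) is then $\Omega(e^{-(1-\eta/2)t})$. This contradicts $\beta\le e^{-t}$. ∎

## B Proof of Proposition 12

Restrict $p$ to a finite set $\Theta\subset[0,4\tau]$ containing $\tau$. Treat $M_j$, $r_j>0$ and $y_j$ as variables. The equality constraints say that the $x$-marginals agree, that $y_0=y_1$, and that $\int p\,dM_j+r_j=1$.

This is a finite-dimensional convex program with finite value. Taking $M_0=M_1$ positive and small, with $y_j=r_j$, gives a feasible point in the interior of the domain at which every inequality is strict. So Lagrange multipliers exist, with no duality gap [13, Theorem 28.2]. The Lagrangian is
$$\sum_j\Big[\sigma_j\!\int(g(x)-f(p))\,dM_j+\sigma_j\lambda y_j+a_j\Big(n-\!\int dM_j\Big)+b_j\Big(1-r_j-\!\int p\,dM_j\Big)+s_j\Big(T-I(M_j)-\frac{K(y_j-r_j)^2}{2r_j}\Big)\Big],$$
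where $a_j,s_j\ge0$. By Proposition 11, its supremum is at most $(1+\eta)^3$.

Its nonconstant part is positively homogeneous, so that part has supremum zero. Therefore $\sum_j(na_j+b_j+Ts_j)\le(1+\eta)^3$. Also, for every $p\in\Theta$, every law $q\ll\mathrm{Poi}(Kp)$ on $\{0,\dots,X\}$, and every real $y$,
$$\sigma_j(\mathbb E_qg-f(p))-s_j\,\mathrm{KL}(q\,\|\,\mathrm{Poi}(Kp))\le a_j+b_jp,\qquad\sigma_j\lambda y-\tfrac12s_jK(y-1)^2\le b_j.$$

Increase each $s_j$ by $\eta/T$. Replace $g(x)$ by $g(x)-\lambda x/K$ and $b_j$ by $b_j-\sigma_j\lambda$, which leaves $b_0+b_1$ unchanged. Optimizing over $y$ gives $b_j\ge\lambda^2/(2Ks_j)\ge0$. Hence $s_j\asymp1/t$ and $|\lambda|\lesssim\sqrt{k/t}$. Optimizing over $q$ gives (3) for $p\in\Theta$, with the expectation restricted to $N\le X$.

The constraints at $p=\tau$ bound $g(0),\dots,g(X)$. So all the multipliers lie in a compact set that does not depend on $\Theta$. By the finite intersection property, one choice works for every $p\in[0,4\tau]$.

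Two small corrections remain. First, $|\lambda|/(Ks_j)\to0$, so the left side of (4) equals $(1+o(1))\,p\lambda^2/(2Ks_j)\le(b_j+o(1))p$.

Second, set $g(x)=0$ for $x>X$. Lemma 8 gives $|f|\lesssim\sqrt{k/t}$, so $(|f|+|\lambda|)/s_j\lesssim\sqrt{kt}=o(\tau k)$. For $u=o(1)$ and $p\le4\tau$, the Chernoff bound gives
$$\mathbb E[e^{uN};N>X]\le\mathbb E[Ne^{uN};N>X]=Kp\,\mathbb E[e^{u(N+1)};N\ge X]\le p\,e^{-\Omega(\tau k)}.$$
The omitted part of the expectation in (3) is thus at most $p\,e^{-\Omega(\tau k)}$. Since $a_j+b_jp\ge0$, increasing $b_j$ by $o(1)$ establishes both (3) and (4). Finally, $e_0+e_1\le(1+\eta)^3+2\eta+o(1)\le1+6\eta$. ∎

## C Proof of Proposition 14

**Fixing the cutoff.** For $x\le4\tau m$, apply (3) at $p=x/m$, where $Kp=\alpha x$. Jensen's inequality and Fact 5(c) give $|\tilde g(x)-f(x/m)|\lesssim1$.

By Fact 5(d), all frequencies are within $u=(t/k)^{1/4}$ of the truth, except with probability $e^{-\Omega(\sqrt{tk})}=o(\beta)$. In that case $\chi(N_i/m)\ne\chi(p_i)$ only if both arguments lie in $[\tau,4\tau]$, and this happens for at most $1/\tau$ elements. So replacing $\chi(N_i/m)$ by $\chi(p_i)$ changes the estimate by $O(u/\tau^2)=o(1)$.

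With exactly $m$ samples, $\sum_i\chi(p_i)\tilde g(N_i)-\pi(P)$ equals
$$S=\sum_iY_i,\qquad Y_i=\chi(p_i)\big(\tilde g(N_i)-f(p_i)\big)+\lambda(N_i/m-p_i).$$
As $(e_0+e_1)/2\le\frac12+3\eta$, it suffices to bound $\Pr[\sigma_jS>e_j+\eta]$.

For independent $N_i\sim\mathrm{Poi}(mp_i)$, apply the inequalities of Jensen and Hölder to (3) and (4). This gives
$$s_j\log\mathbb Ee^{\sigma_jY_i/s_j}\le a_j+b_jp_i,\qquad s_j\log\mathbb Ee^{\sigma_jS/s_j}\le\Gamma_j.\tag{10}$$

**Unbounded $t$.** Thin the $m$ samples by $\alpha$, obtaining counts $N_i'$. Given the samples, $S$ is the conditional mean of
$$S'=\sum_i\big[\chi(p_i)(g(N_i')-f(p_i))+\lambda(N_i'/K-p_i)\big].$$
Under $\mathrm{Poi}(K)$ sampling, $S'$ obeys the second bound in (10), again by Hölder's inequality. By Fact 5(c), the law of the thinned sample is at most a constant times that Poisson law. So with exactly $m$ samples, $\mathbb Ee^{\sigma_jS/s_j}\lesssim e^{\Gamma_j/s_j}$. Hence $\Pr[\sigma_jS>e_j]\lesssim e^{-T}=o(\beta)$.

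**Bounded $t$.** We first work under Poisson sampling. The bounds (3), (4) and (10) remain true with $s=\max(s_0,s_1)\asymp1$ in place of $s_j$. Also $a_j+b_jp\lesssim w(p)$. Adding the bounds for the two signs, and using $v^2+v^4\lesssim e^v+e^{-v}-2$, gives
$$\mathbb E(Y_i^2+Y_i^4)\lesssim w(p_i),\qquad\mathbb E\big(g(\mathrm{Poi}(Kp))-f(p)\big)^2\lesssim w(p)\quad(p\le4\tau).\tag{11}$$
By Fact 5(c), it follows that $|\tilde g(x)-f(x/m)|\lesssim\sqrt\tau$ for $x\le4\tau m$.

If $p_i>3\tau$, then $Y_i=\lambda(N_i/m-p_i)$. Split each such element into pieces of mass in $[\tau,2\tau]$, each carrying a term of this same form. This leaves the law of $S$ unchanged under either sampling scheme. The pieces satisfy the first bound in (11), and now $\sum_iw(p_i)\le3$.

By Lemma 8, $|Y_i|\lesssim\sqrt\tau+D(p_i,N_i/m)$ whenever $N_i\le4\tau m$. For fixed $\gamma>0$, the event $|Y_i|>\gamma$ therefore forces $D\gtrsim\gamma$ and, by Fact 5(a), $\phi\gtrsim\gamma^2/\tau$. Both conclusions also hold when $N_i>4\tau m$. Fact 5(b) gives $\sum_i\Pr[|Y_i|>\gamma]\to0$. By (11) and Cauchy–Schwarz, the $Y_i$ satisfy Lindeberg's condition.

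Take any sequence of distributions. Pass to a subsequence on which $\Gamma_j$ and $s_j$ converge, and on which the mean and variance of $S$ converge to $b$ and $v$. Then $S$ converges in law to $\mathcal N(b,v)$. Fatou's lemma and (10) give $\sigma_jb+v/(2s_j)\le\Gamma_j$ in the limit. Hence, in the limit,
$$e_j-\sigma_jb\ \ge\ \frac v{2s_j}+Ts_j\ \ge\ \sqrt{2Tv}.\tag{12}$$

We now condition on the sample size being $m$, by a standard device (see [7]). Consider a set of elements with mass $1-q$ and total count $U$. Conditioning multiplies the law of their counts by $\mathrm{poi}(qm,m-U)/\mathrm{poi}(m,m)$. This factor is $O(q^{-1/2})$. If $q$ has a positive limit, the factor converges locally uniformly to $q^{-1/2}e^{-u^2/(2q)}$, as a function of $u=(U-\mathbb EU)/\sqrt m$.

Partition the elements into $J\ge2$ groups of mass $1/J+o(1)$, and center each $Y_i$ at its Poisson mean. Some group has variance at most $(v+o(1))/J$. After conditioning, its centered sum still has second moment $O(1/J)$.

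For the union of the other groups, the centered sum and $u$ are jointly asymptotically Gaussian, by Lindeberg's theorem. Reweighting by $e^{-u^2/(2q)}$ leaves the limit of that sum a centered Gaussian, with variance at most $v$. So by (12), with exactly $m$ samples,
$$\limsup\Pr[\sigma_jS>e_j+\eta]\le\lim\Phi(-\sqrt{2T})+O(1/J).$$
Let $J\to\infty$. Since $\lim\Phi(-\sqrt{2T})<\lim\beta$, the proof is complete. ∎

## D Proof of Theorem 2

As in [14], we use thinning to reduce the size of the coefficients. We apply it locally, to the difference between our estimator and the plug-in estimator. The inequalities of Bernstein and McDiarmid are used in their standard forms [1].

Normalize so that $\epsilon=1$ and $f(1)=0$. Put
$$L=\min\Big(\frac{\sqrt k}{\delta\log k},\,k^{1/10}\Big)=(\log k)^{\omega(1)},\qquad\tau=1/L.$$
Split $f=f_0+f_1$ using the cutoff $\xi$ of Section 5.3. Each $F\in\{f,f_0,f_1\}$ satisfies $|F'(p)|\lesssim\delta(1+\log(1/p))$ almost everywhere. So $|F(p)-F(q)|\lesssim\delta|p-q|(1+\log(1/\max(p,q)))$. For $\kappa\asymp k$ and a Poisson or binomial count $N$ of mean $\kappa p$, this gives
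$$\mathbb E(F(N/\kappa)-F(p))^2\lesssim\frac p{L^2},\qquad\Big|F\Big(\frac{x+1}\kappa\Big)-F\Big(\frac x\kappa\Big)\Big|\lesssim\frac1{L\sqrt k}.\tag{13}$$
Here $F$ is extended by zero beyond $1$. For the outcome $N=0$ with $p<1/\kappa$, we used $p(1+\log(1/p))^2\lesssim(\log k)^2/k$.

**Heavy elements.** Consider the plug-in estimator for $\pi_1$ on $\Theta(k)$ samples. At most $4L$ elements have $p_i\ge\tau/4$, and by (13) they contribute bias $O(L^{-1/2})$. The other elements contribute at most $O(\sqrt k)$, and only with probability $e^{-\Omega(\tau^2k)}$. By McDiarmid's inequality, the error is at most $\eta$ except with probability $e^{-\Omega(L^2)}$.

If $n\le L$, the same argument handles all of $\pi$. Otherwise, as in Section 5.3, $\pi_0$ is $(k+\lceil\eta k\rceil,1+2\eta,\frac12-\frac c2)$-testable. After rescaling, we may therefore assume the light setting, with $f=f_0$ and $t$ constant. We analyze Construction 13.

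**Shrinking the correction.** Let $d(x)=g(x)-f(x/K)$ and $B(\theta)=\mathbb E\,d(\mathrm{Poi}(\theta))$. For $\theta=Kp\le4\tau K$, the bounds (3), (11) and (13) give
$$\mathbb E\,d(\mathrm{Poi}(\theta))^2\lesssim w(p),\qquad|B(\theta)|\lesssim w(p)+\sqrt p/L\lesssim\sqrt{w(p)/L}.$$
Let $\tilde d(x)=\mathbb E\,d(\mathrm{Bin}(x,\alpha))$. We claim that for some constant $\zeta=\zeta(\eta)\in(0,\frac12]$,
$$\tilde d(x)^2\lesssim w(x/m)\,L^{-\zeta}\qquad(0\le x\le7\tau m/2).\tag{14}$$

For $x=0$ this is the bound on $B(0)$. For $x\ge1$, put $\theta=\alpha x$ and $w=w(x/m)$, and expand the entire function
$$A(z)=B(\theta+z\sqrt\theta)=\sum_ic_i\,z^i/\sqrt{i!}.$$
The $c_i$ are the coefficients of $d$ in the orthonormal Charlier polynomials for $\mathrm{Poi}(\theta)$. By Parseval's identity, $\sum_ic_i^2=\mathbb E\,d(\mathrm{Poi}(\theta))^2\lesssim w$. Hence $|A(z)|\lesssim\sqrt w\,e^{|z|^2/2}$. For $1\le R\le\sqrt{\log L}$, the bound on $B$ also gives $|A|\lesssim\sqrt{wR/L}$ on $[0,R]$.

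Apply the two-constants theorem [12] in the disc $|z|<2R$ slit along $[0,R]$. From any point with $|z|\le R$, the slit has harmonic measure at least an absolute constant $\vartheta\in(0,1)$. So
$$|A(z)|\lesssim\sqrt w\,(R/L)^{\vartheta/2}e^{2R^2}\qquad(|z|\le R).$$
Take $R^2=(\vartheta/16)\log L$. Cauchy's estimate gives $c_i^2\lesssim wL^{-\vartheta/2}$ for $i\le R^2$.

The function $d_1(y)=\mathbb E\,d(\mathrm{Bin}(y,\sqrt\alpha))$ has Poisson mean function $B(\sqrt\alpha\,\cdot)$. So Parseval's identity gives
$$\mathbb E\,d_1(\mathrm{Poi}(\sqrt\alpha\,x))^2=\sum_i\alpha^{i/2}c_i^2\lesssim w\big(R^2L^{-\vartheta/2}+\alpha^{R^2/2}\big)\lesssim wL^{-\zeta}.$$
Since $\tilde d(x)=\mathbb E\,d_1(\mathrm{Bin}(x,\sqrt\alpha))$, Fact 5(c) proves (14).

**Concentration.** Take independent $N_i\sim\mathrm{Poi}(mp_i)$. By (10), the mean of $\sum_i\chi(p_i)\tilde g(N_i)-\pi(P)$ lies in $[-e_1,e_0]$. Write $\tilde g=\tilde d+\tilde f$.

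In $\sum_i\chi(p_i)\tilde d(N_i)$, discard the terms with $N_i>7\tau m/2$. This changes the sum with probability $e^{-\Omega(\tau k)}$, and by Cauchy–Schwarz it changes the mean by $o(1)$. By (14), the remaining terms are $O(L^{-1/2})$ and have total variance $O(L^{-\zeta})$. Bernstein's inequality bounds the probability of a deviation $\eta$ by $e^{-\Omega(L^\zeta)}$.

By (13), the increments of $\tilde f$ are at most some $\ell\lesssim1/(L\sqrt k)$. Symmetrizing each term with an independent copy shows that the centered sum $\sum_i\chi(p_i)\tilde f(N_i)$ has log moment generating function at most $2m(\cosh(u\ell)-1)$ at $u$. So a deviation $\eta$ has probability $e^{-\Omega(L^2)}$.

Conditioning on the sample size multiplies these probabilities by $O(\sqrt k)$. Restoring the empirical cutoff, as in Appendix C, adds error $o(1)$ and failure probability $e^{-\Omega(\sqrt k)}$. The error is thus $\frac12+O(\eta)$, with failure probability $O(\sqrt k)\,e^{-\Omega(L^\zeta)}=k^{-\omega(1)}$. Let $\eta\to0$ slowly. ∎

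## E Proof of Theorem 3

Choose an integer $J$ with $2J/(J+1)>3\varrho/2$, and then $\gamma>0$ small in terms of $J$. Put
$$r=\sqrt{2\log(1/\beta)},\qquad\ell=\frac{0.4\,r}{(1-\gamma)\sqrt k}.$$
With $\mathrm{ramp}(u)=\min(1,\max(0,u/\gamma))$, define
$$f(p)=\mathrm{ramp}(u)+\mathrm{ramp}(u-1+\gamma),\qquad u=(p-0.4)/\ell.$$
This function rises from $0$ at $p=0.4$ to $2$ at $p=0.4+\ell$. It rises by at most $1$ over any interval of length $(1-\gamma)\ell$. The property is $\delta$-continuous with $\delta=O(1/(\gamma\ell))$, so $\delta h=O(1/\gamma)$.

**A nonlinear estimator with error $e=3/2$.** Let $\hat p$ be the empirical distribution. Call a distribution $q$ *plausible* if $\|q-\hat p\|_\infty\le k^{-1/3}$ and
$$|q_i+q_j-\hat p_i-\hat p_j|\le0.4\,r/\sqrt k$$
whenever $i\ne j$ and both $q_i,q_j$ lie within $k^{-1/4}$ of $0.4$. There is at most one such pair. By Fact 5(d) and the central limit theorem, the true distribution is implausible with probability at most $2\Phi(-r)+o(1)<\beta$.

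Suppose that $q,q'$ are plausible and $\pi(q)-\pi(q')>3$. At most two elements have $f(q_i)>0$, so two elements have $f(q_i)-f(q_i')>1$. Both lie within $k^{-1/4}$ of $0.4$ under $q$ and under $q'$, and both satisfy $q_i-q_i'>0.4\,r/\sqrt k$. This contradicts plausibility. So the midpoint of the range of $\pi$ over the plausible distributions is $(3/2,\beta)$-accurate.

**Linear estimators.** Suppose that a linear estimator on $m=(1+o(1))k$ samples is $(e',\beta)$-accurate. Let $P^-$ have two elements of mass $0.4$, and let $P^+$ have two of mass $0.4+\ell$. In both, spread the remaining mass evenly over the other elements. Their property values are $0$ and $4$.

With probability $1-o(1)$, no light element appears twice. The estimate then equals $g(N_1)+g(N_2)$, for one fixed function $g$. Call $(x,x')$ *bad* for $P^\pm$ if $|g(x)+g(x')-\pi(P^\pm)|>e'$. Under $P^\pm$, the bad pairs have probability at most $3\beta$.

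Let $x_i=\lfloor m(0.4+\ell(\frac12+2\gamma i))\rfloor$ for $|i|\le2J+1$. Let $\xi,\xi'$ be independent uniform integers in $[0,\sqrt k]$, and consider the points $(x_i+\xi,\,x_j+\xi')$.

Suppose $i+j\ge1$. Under $P^+$, the sum of the two coordinates is at most $(1-\gamma)r+O(1)$ standard deviations from the mean of $N_1+N_2$. Their difference is $O(J\gamma r+1)$ standard deviations from the mean of $N_1-N_2$. These two statistics are uncorrelated. So for small $\gamma$ and then small $\beta$, the squared standardized distance is at most $(1-\gamma)r^2$.

By the multinomial local limit theorem, every possible position of the point has probability $\Omega(\beta^{1-\gamma}/k)$ under $P^+$. The point is therefore bad for $P^+$ with probability $O(\beta^\gamma)$ over $\xi,\xi'$. The same holds for $P^-$ when $i+j\le-1$. For small $\beta$, we can fix $\xi,\xi'$ so that none of these $O(J^2)$ events occurs.

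Put $u_i=g(x_i+\xi)$. Comparing the index pairs $(i+2,-1-i)$ and $(i,-1-i)$ gives $u_{i+2}-u_i\ge4-2e'$. Sum this over $i=1,3,\dots,2J-1$. Comparing $(2J+1,0)$ with $(1,0)$ gives $u_{2J+1}-u_1\le2e'$. Hence $J(4-2e')\le2e'$, and so
$$e'\ge\frac{2J}{J+1}>\frac32\,\varrho.\qquad∎$$
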